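\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\g}{\gamma}
\newcommand{\s}{\sigma}
\newcommand{\D}{\Delta}
\newcommand{\e}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\cS}{{\cal S}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cP}{{\cal P}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\fl}[1]{\lfloor #1/2\rfloor}
\newcommand{\ce}[1]{\lceil #1/2\rceil}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A Feedback Minimax Theorem and the Parity\\
Obstruction to Doubly Hard Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
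\maketitle

\begin{abstract}
\noindent We study the quadratic game associated with the KYP Lemma, for a stable system whose Popov function has one positive and one negative semidefinite diagonal block, both definite at some frequency. No condition is placed on the off-diagonal block. For causal strategies with gain bounds $\g$ and $1/\g$, the minimax identity always holds. Any change of $\g$ changes the value by a quadratic form whose rank is exactly half the number of sign changes of the analytic eigenvalue branches of the Popov function. In discrete time, we deduce that a doubly hard factorization (with non-strict inequalities) exists if and only if there are no sign changes. Otherwise, a terminal cost serving both sides of a feedback loop exists exactly when the product of the gain bounds is at most one.
\end{abstract}

\subsubsection*{Notation and Terminology}
$\TT$ is the unit circle, $j$ is the imaginary unit, and $M'$ is the Hermitian conjugate of $M$. A square matrix $M$ is {\sl Schur} if its eigenvalues lie in $|z|<1$, {\sl Hurwitz} if they lie in $\re s<0$, and {\sl accretive} if $M+M'\ge0$. A rational function of $z$ is {\sl stable} if it has no poles in $1\le|z|\le\infty$. We identify it with the corresponding convolution operator.

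$\ell^2_k$ is the space of square summable sequences $v:\{0,1,\dots\}\to\RR^k$. A map $\D:\ell^2_k\to\ell^2_q$, not necessarily linear, is {\sl causal} if $(\D v)(t)$ depends only on $v(0),\dots,v(t)$. The set of causal maps with $\sup_v\{\|\D v\|-\g\|v\|\}<\infty$ is denoted by $\cS(\g)$. The dimensions will be clear from the context.

\section{A Feedback Minimax Theorem}

An integral quadratic constraint (IQC) \cite{MR} is an inequality on the infinite time horizon, while dissipation arguments need inequalities on finite horizons. Megretski \cite{Meg} passes from the first kind to the second through a minimax theorem. His hypotheses on the Popov function $\Pi$ are semidefiniteness of its diagonal blocks, their definiteness at one frequency, and the coupling condition
\begin{equation}\label{coupling}
\mat{\Pi_{11}&\e\Pi_{12}\\ \e\Pi_{21}&-\Pi_{22}}\ge0
\quad\text{on $\TT$, for some }\e>0.
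\end{equation}
He also gives an example in which \eqref{coupling} and the minimax identity both fail.

For uniformly definite diagonal blocks, Seiler \cite{Sei} obtained finite horizon inequalities from $J$-spectral factorization; see also \cite{VS,HLS}, and \cite{BKAD} for a recent application. Carrasco and Seiler \cite{CS} showed that this factorization is {\sl doubly hard}: it serves both systems in a feedback loop. Scherer and Veenman \cite{SV} formulated finite horizon IQCs with a terminal cost. Semidefinite blocks are handled in \cite{Sei,CS} by perturbing $\Pi$, which requires a strict inequality elsewhere.

This paper determines how far the two-sided conclusion extends when \eqref{coupling} is deleted from the hypotheses of \cite{Meg} and no strict margin is available. The answer depends only on the parity of the zeros of $\Pi$ on $\TT$. Parity of partial multiplicities is a classical theme for Riccati equations and Lagrangian invariant subspaces \cite{LR,FMX}. Our contribution is to identify the Riccati solution that a player with a given gain can enforce, and to derive lower bounds from it. Proofs are collected in the Appendix.

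\subsection{Feedback Minimax in Discrete Time}

Let $A\in\RR^{n,n}$ be Schur, $B\in\RR^{n,m}$, and $Q=Q'\in\RR^{n+m,n+m}$, where $m=k+q$ and $k,q\ge1$. Write $u=(v,w)\in\RR^k\times\RR^q$, and let $\s(x,u)$ be the quadratic form with matrix $Q$. For $a\in\RR^n$, $v\in\ell^2_k$, $w\in\ell^2_q$ put
\begin{equation}\label{game}
g_a(v,w)=\sum_{t=0}^\infty\s(x(t),u(t)),\qquad
x(t+1)=Ax(t)+Bu(t),\quad x(0)=a.
\end{equation}
The Popov function, partitioned according to $u=(v,w)$, is
\[
\Pi(z)=\mat{\Pi_{11}&\Pi_{12}\\ \Pi_{21}&\Pi_{22}}
=\mat{(zI-A)^{-1}B\\ I}'Q\mat{(zI-A)^{-1}B\\ I}\qquad(z\in\TT).
\]
Our standing assumption is
\begin{equation}\label{pn}
\Pi_{11}\ge0,\ \ \Pi_{22}\le0\ \text{ on }\TT,\qquad
\Pi_{11}(z_*)>0,\ \ \Pi_{22}(z_*)<0\ \text{ for some }z_*\in\TT.
\end{equation}

\subsubsection{The Crossing Number}

By \eqref{pn}, $\Pi(z_*)$ has $k$ positive and $q$ negative eigenvalues. Hence $\det\Pi$ has finitely many zeros on $\TT$. Near such a zero $z_0$, the eigenvalues of $\Pi(z_0e^{j\om})$ can be listed as real analytic functions of $\om$ (Rellich's theorem, \cite[II.6]{Kato}). Count those which change sign at $\om=0$, add the counts over all $z_0$, and denote the total by $2\nu$.

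We call $\nu$ the {\sl crossing number} of $\Pi$. Section~\ref{sec:local} shows that $\nu$ is an integer, and that $2\nu$ is the number of odd partial multiplicities of the zeros of $\Pi$ on $\TT$.

\subsubsection{The Minimax Identity and the Rank of the Gap}

\begin{thm}\label{thm:dt}
Let $A$ be Schur and let \eqref{pn} hold.
\begin{itemize}
\item[(a)] For every $\g>0$ there is a real quadratic form $V_\g(a)=a'P_\g a$, $P_\g=P_\g'$, such that
\begin{equation}\label{minimax}
\sup_{\D\in\cS(\g)}\ \inf_{v}\ g_a(v,\D v)
=V_\g(a)=
\inf_{G\in\cS(1/\g)}\ \sup_{w}\ g_a(Gw,w)\qquad\forall\,a\in\RR^n.
\end{equation}
Neither side changes if each strategy is required to be a finite impulse response filter plus a fixed $\ell^2$ signal.
\item[(b)] Whenever $\g>\tilde\g>0$,
\[
P_\g-P_{\tilde\g}\ge0,\qquad \mathrm{rank}\,(P_\g-P_{\tilde\g})=\nu .
\]
\end{itemize}
\end{thm}

Thus the feedback minimax identity with $\D\in\cS(\g_1)$ and $G\in\cS(\g_2)$ holds for all $a$ if and only if $\nu=0$ or $\g_1\g_2=1$. Controllability is not required.

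Constant maps belong to every $\cS(\g)$, so
\[
\sup_w\inf_v g_a(v,w)\le V_\g(a)\le\inf_v\sup_w g_a(v,w).
\]
By \cite[Theorem 2.1]{Meg}, the outer terms agree under \eqref{coupling} and \eqref{pn}. Those hypotheses therefore imply $\nu=0$.

\subsubsection{Two Examples}\label{sec:ex}

Let $(\nabla v)(t)=v(t)-v(t-1)$. The counterexample of \cite[Section 2.1.1]{Meg} is
\[
g_a=\sum_{t\ge0}\{|\nabla v|^2-2v\,\nabla w-|\nabla w|^2\},\qquad a=(v(-1),w(-1)).
\]
The eigenvalue branches at $z_0=1$ are $\pm\om+O(\om^3)$, and $\nu=1$. The computation in Section~\ref{sec:comp} gives
\begin{equation}\label{golden}
P_\g=\frac1{1+\varphi\g}\mat{\g&1\\1&-\varphi},\qquad \varphi=\frac{1+\sqrt5}2 .
\end{equation}
This game has no open loop value, but it has a different feedback value for every $\g$.

On the other hand, $\nu=0$ does not imply the open loop identity. Consider
\[
g_a=\sum_{t\ge0}\{|\nabla^2v|^2-2\nabla v\,\nabla w-|\nabla^2w|^2\}.
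\]
The eigenvalues of $\Pi$ are $\pm|z-1|^2(1+|z-1|^4)^{1/2}$, so $\nu=0$, and the feedback identity holds for all pairs of gain bounds. Now take $v(-1)=v(-2)=1$ and $w(-1)=w(-2)=0$. Since $\|\nabla v\|$ can be arbitrarily small, $\inf_vg_a\le0$ for every $w$. Summation by parts turns the middle term into $2\sum v(t-1)\nabla^2w(t)$, and the sequences $\nabla^2w$ are dense in $\ell^2_1$. Hence $\sup_wg_a\ge\sum|v(t-1)|^2\ge1$ for every $v$.

\subsection{Feedback Minimax in Continuous Time}

Here $g_a=\int_0^\infty\s(x,u)\,dt$, where $\dot x=Ax+Bu$ and $x(0)=a$. The classes $\cS(\g)$ consist of causal maps between $L^2[0,\infty)$ spaces. Sign changes are counted on $j\RR\cup\{\infty\}$, with the reciprocal of the frequency as the local parameter at infinity.

\begin{thm}\label{thm:ct}
Let $A$ be Hurwitz, and let \eqref{pn} hold with $j\RR$ in place of $\TT$. Then both conclusions of Theorem~\ref{thm:dt} hold in continuous time, with stable finite order LTI filters in place of finite impulse response filters.
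\end{thm}

\section{A Lower Bound for Integral Quadratic Constraints}

This section is in discrete time, with $x(0)=0$. The two systems in a feedback loop are described by opposite IQCs:
\begin{align*}
\cD_+(\g)&=\{\D\text{ causal}:\ \|\D v\|\le\g\|v\|,\ \ g_0(v,\D v)\ge0\ \ \forall\,v\in\ell^2_k\},\\
\cD_-(\g)&=\{G\text{ causal}:\ \|Gw\|\le\g\|w\|,\ \ g_0(Gw,w)\le0\ \ \forall\,w\in\ell^2_q\}.
\end{align*}
These classes depend on $A,B,Q$ only through $\Pi$.

\subsection{Common Terminal Costs}

An arbitrary function $\Phi:\RR^n\to\RR$ is said to {\sl complete} $\D\in\cD_+(\g)$ if
\begin{equation}\label{trunc}
\sum_{t=0}^{T-1}\s(x(t),u(t))+\Phi(x(T))
\end{equation}
is non-negative for all $T\ge1$ and all $u=(v,\D v)$. It completes $G\in\cD_-(\g)$ if \eqref{trunc} is non-positive for all $T\ge1$ and all $u=(Gw,w)$.

\begin{thm}\label{thm:iqc}
Let $A$ be Schur, let \eqref{pn} hold, and let $\g_1,\g_2>0$. The following conditions are equivalent:
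\begin{itemize}
\item[(a)] some function $\Phi$ completes every system in $\cD_+(\g_1)$ and every system in $\cD_-(\g_2)$;
\item[(b)] $\nu=0$ or $\g_1\g_2\le1$.
\end{itemize}
When they hold, one can take $\Phi=V_{\g_1}$.
\end{thm}

A single crossing therefore confines common terminal costs to the small gain range. Neither a non-quadratic cost nor a larger realization of $\Pi$ helps. The systems constructed to prove this are nonlinear, time-varying, and not necessarily continuous.

\subsection{Doubly Hard Factorizations}

Let $\Pi=\Psi'\Sigma\Psi$ on $\TT$, where $\Psi$ is a stable real rational matrix of any size and order, and $\Sigma=\Sigma'$ is real and constant. Call the factorization {\sl doubly hard} if all partial sums of $(\Psi u)'\Sigma(\Psi u)$ are non-negative for the systems in $\bigcup_\g\cD_+(\g)$, and non-positive for those in $\bigcup_\g\cD_-(\g)$. This is \cite[Definition 3]{CS}, in discrete time and with both inequalities non-strict.

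\begin{cor}\label{cor}
Under \eqref{pn}, $\Pi$ has a doubly hard factorization if and only if $\nu=0$.
\end{cor}

\subsection{Application: Zames--Falb Multipliers}

Let $\mu(z)=1-\sum_{t\ne0}h_tz^{-t}$, where $h_t\ge0$ is finitely supported and $\sum h_t=1$. The associated Zames--Falb IQC \cite{ZF} for nonlinearities with slope in $[-1,1]$ has
\[
u'\Pi u=\re\{(v+w)'\mu\,(v-w)\},\qquad
\Pi=\mat{\re\mu&-j\,\im\mu\\ j\,\im\mu&-\re\mu}.
\]
Condition \eqref{pn} holds, and the eigenvalues are $\pm|\mu|$. At each zero $z_0\in\TT$ of $\mu$, including $z_0=1$, we have $z_0^t=1$ whenever $h_t>0$. Hence
\[
\mu(z_0e^{j\om})=j\om\sum th_t+\frac{\om^2}2\sum t^2h_t+O(\om^3).
\]
By Corollary~\ref{cor}, {\sl this $\Pi$ has a doubly hard factorization if and only if $\sum th_t=0$.} In particular, no causal multiplier of this form gives one. The statement concerns all causal finite gain systems satisfying the IQCs, and not only static nonlinearities.

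\section{Appendix}

We put $J=\mathrm{diag}(I_k,-I_q)$ and $M=J\Pi$. By \eqref{pn}, $M$ is accretive on $\TT$, since
\[
\re u'Mu=v'\Pi_{11}v-w'\Pi_{22}w .
\]
Two symmetries will be used. {\sl Rescaling} $u$ to $\Gamma u$, where $\Gamma=\mathrm{diag}(\g^{1/2}I_k,\g^{-1/2}I_q)$, reduces any $\g$ to $1$. {\sl Mirroring} replaces $(\s,v,w,\g)$ by $(-\s,w,v,1/\g)$. In Sections~\ref{sec:reg}--\ref{sec:strat} we take $\g=1$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Regularization}\label{sec:reg}

We need the following consequence of \cite[Theorems 1.1 and 1.2]{Meg}. If $A$ is Schur and a Popov function is positive definite on $\TT$ outside a finite set, then its quadratic functional is bounded below on $\ell^2$ for each initial state. Applying this to $\Pi_{11}$ and $-\Pi_{22}$ gives
\begin{equation}\label{finite}
\inf_vg_a(v,0)>-\infty,\qquad \sup_wg_a(0,w)<\infty .
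\end{equation}

\begin{lem}\label{lem:reg}
There exist real matrices $P=P'$, $K$, and an invertible real $D$, such that $A_K=A+BK$ has no eigenvalues in $|z|>1$, and $V(x)=x'Px$ satisfies
\begin{equation}\label{squares}
\s(x,u)+V(Ax+Bu)-V(x)=y'Jy,\qquad y=D(u-Kx).
\end{equation}
Moreover, every map $\D$, causal or not, with $\|\D v\|\le\|v\|+C$ for all $v$ satisfies
\begin{equation}\label{upper}
\inf_vg_a(v,\D v)\le V(a).
\end{equation}
\end{lem}

\begin{proof}
Write $g_a(u)=\langle\cT u,u\rangle+2\langle f_a,u\rangle+g_a(0)$, where $\cT$ is bounded and self-adjoint. For $u\ne0$,
\[
\langle J\cT u,u\rangle=g_0(v,0)-g_0(0,w)>0 .
\]
So $J\cT$ has dense range, and $\tau(J\cT+\tau)^{-1}$ is a contraction for $\tau>0$. As $\tau\to0$, these contractions tend to zero on the range of $J\cT$, and hence strongly.

The convex-concave functional $g_a(u)+\tau\langle Ju,u\rangle$ has the unique stationary point
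\[
u_\tau=(v_\tau,w_\tau)=-(J\cT+\tau)^{-1}Jf_a .
\]
It is a saddle point, and $\tau\|u_\tau\|\to0$. The saddle value $V^\tau(a)$ is a quadratic form, and
\begin{equation}\label{sandwich}
\inf_vg_a(v,0)\le V^\tau(a)\le\sup_wg_a(0,w).
\end{equation}
By \eqref{finite}, $V^\tau$ converges to a form $V$ along some sequence $\tau\to0$, which we fix. The saddle point property gives
\[
g_a(v_\tau,\D v_\tau)\le V^\tau(a)+\tau(2C\|v_\tau\|+C^2),
\]
and \eqref{upper} follows.

Every tail of $u_\tau$ is stationary for its own initial state. Hence $u_\tau(t)=K_\tau x(t)$ for a matrix $K_\tau$, and $A+BK_\tau$ is Schur because $x\in\ell^2_n$ for every $a$. The form
\[
\s(x,u)+\tau u'Ju+V^\tau(Ax+Bu)-V^\tau(x)
\]
vanishes at $u=K_\tau x$ and is stationary in $u$ there. It therefore equals $(u-K_\tau x)'R_\tau(u-K_\tau x)$, where both $R_\tau$ and $R_\tau K_\tau$ converge. On $\TT$ this gives
\begin{equation}\label{facttau}
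\Pi+\tau J=W_\tau'R_\tau W_\tau,\qquad W_\tau(z)=I-K_\tau(zI-A)^{-1}B .
\end{equation}
Since $\det W_\tau=\det(zI-A-BK_\tau)/\det(zI-A)$, the mean of $\log|\det W_\tau|$ over $\TT$ is zero. The eigenvalues of $M$ have non-negative real parts. Thus, with normalized measure,
\[
\log|\det R_\tau|=\int_\TT\log|\det(M+\tau I)|\ge\int_\TT\log|\det\Pi|>-\infty .
\]
It follows that $R=\lim R_\tau$ is invertible, and that $K=\lim K_\tau$ exists. The limit of \eqref{facttau} at $z_*$ shows that $R$ has the inertia of $J$, so $R=D'JD$.
\end{proof}

From now on, $P,K,D$ are the matrices constructed in this proof. The function
\[
W(z)=D\bigl(I-K(zI-A)^{-1}B\bigr)
\]
is stable, is invertible for $1<|z|\le\infty$, and satisfies $\Pi=W'JW$ on $\TT$.

Suppose that $\D\in\cS(1)$ and $g_0(v,\D v)\ge0$ for all $v$. Following the continuation argument of \cite{Meg,Sei}, freeze $v$ on $[0,T)$ and apply \eqref{upper} to the map from the tail of $v$ to the tail of $\D v$. For $x(0)=0$ and $u=(v,\D v)$ this yields
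\begin{equation}\label{hard}
\sum_{t<T}y(t)'Jy(t)=\sum_{t<T}\s(x(t),u(t))+V(x(T))\ge0 .
\end{equation}

\subsection{Local Structure on the Unit Circle}\label{sec:local}

Fix $z_0\in\TT$, and regard functions of $z=z_0e^{j\om}$ as analytic functions of $\om$ near $0$. Formulas containing adjoints refer to real $\om$.

\subsubsection{A Normal Form}

The next lemma applies Kato's reduction process \cite[II.2.3]{Kato} while keeping track of $J$.

\begin{lem}\label{lem:nf}
There are an orthogonal decomposition $\CC^m=U_0\oplus\dots\oplus U_r$ into $J$-invariant subspaces, some possibly zero, and analytic functions $E,M_l$, such that
\begin{equation}\label{nf}
E(0)=I,\qquad E'JE=J,\qquad E^{-1}ME=\bigoplus_l\om^lM_l(\om).
\end{equation}
Each $M_l(0)$ is invertible and accretive on $U_l$, and is skew-Hermitian when $l$ is odd.
\end{lem}

\begin{proof}
Suppose that the blocks of index less than $l$ have been split off, leaving a block $\om^lN(\om)$ on a $J$-invariant subspace $U$. We start from $l=0$, $E=I$, $N=M$. The matrix $JN$ is Hermitian, because $JE^{-1}ME=E'\Pi E$. For $\xi\in U$,
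\[
0\le\re(E\xi)'ME\xi=\om^l\bigl(\re\xi'N(0)\xi+O(\om)\bigr).
\]
Thus $N(0)$ is accretive, and is skew-Hermitian for odd $l$. An accretive matrix has the same kernel as its adjoint, and here $N(0)'=JN(0)J$. Consequently $U_l=\mathrm{ran}\,N(0)$ and $\ker N(0)$ are orthogonal and $J$-invariant.

Let $\cP(\om)$ be the Riesz projection of $N(\om)$ for the eigenvalues near zero. It is analytic, and $J\cP$ is Hermitian. The solution of
\[
\dot E_1=(\dot\cP\cP-\cP\dot\cP)E_1,\qquad E_1(0)=I,
\]
satisfies $E_1^{-1}\cP E_1=\cP(0)$ \cite[II.4.2]{Kato}, as well as $E_1'JE_1=J$. So $E_1^{-1}NE_1$ is block diagonal. At $\om=0$, its block on $U_l$ is invertible and its other block vanishes. Replace $E$ by $E(I\oplus E_1)$ and continue. The process stops because $\det M\not\equiv0$.
\end{proof}

Since $E'\Pi E=\bigoplus\om^lJM_l$, a comparison of singular values shows that exactly $\dim U_l$ eigenvalue branches of $\Pi$ vanish to order $l$. Define $Z_l\subset U_l$ as follows.
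\begin{itemize}
\item For odd $l$, $Z_l$ is the positive spectral subspace of the Hermitian matrix $-jM_l(0)$. This matrix anticommutes with $J$, so $JZ_l=U_l\ominus Z_l$. Hence $\dim Z_l=\frac12\dim U_l$, and $u'Ju=0$ on both $Z_l$ and $U_l\ominus Z_l$.
\item For even $l$, $Z_l$ is the positive spectral subspace of $H=JM_l(0)$. We have $JH+HJ\ge0$. Evaluating this on the eigenvectors of the compression of $J$ to $Z_l$ shows that $u'Ju\ge0$ on $Z_l$. Similarly, $u'Ju\le0$ on $U_l\ominus Z_l$.
\end{itemize}
The form $u'Ju$ is thus non-negative on $Z=\bigoplus Z_l$ and non-positive on $Z^\perp$, which forces $\dim Z=k$. Also,
\begin{equation}\label{nu}
\nu=\sum_{z_0}\ \sum_{l\text{ odd}}\dim Z_l .
\end{equation}

\subsubsection{Zeros of the Factor}

Let $\Lambda(\om)$ act as $\om^{\ce l}$ on $Z_l$, and as $\om^{\fl l}$ on $U_l\ominus Z_l$.

\begin{lem}\label{lem:zeros}
$WE=\hat W\Lambda$, where $\hat W$ is analytic and invertible at $\om=0$.
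\end{lem}

\begin{proof}
Fix $l\ge1$ with $U_l\ne0$. The functions $F_\tau=W_\tau E|_{U_l}$ converge to $F=D^{-1}WE|_{U_l}$ uniformly on a fixed disc about $0$. By \eqref{facttau},
\[
W_\tau(z)(M(z)+\tau I)^{-1}=R_\tau^{-1}\bigl(W_\tau(1/z)^{\top}\bigr)^{-1}J,
\]
and the right side is analytic for $|z|<1$. Hence $F_\tau(\om)(\om^lM_l(\om)+\tau I)^{-1}$ is analytic in the upper half of the disc.

Let $d$ be the order of vanishing of $F$ at $0$, and let $F_{\tau,i},F_i$ be the Taylor coefficients of $F_\tau,F$. Put
\[
\delta=\tau^{1/l},\qquad n_\tau=\max_{i\le d}\delta^i\|F_{\tau,i}\| .
\]
For small $\tau$ we have $n_\tau\ge c\delta^d$. Along a subsequence, $F_\tau(\delta\rho)/n_\tau$ therefore converges locally uniformly to a polynomial $p(\rho)\not\equiv0$ of degree at most $d$. Its coefficient at $\rho^d$ is a scalar multiple of $F_d$. The functions
\[
n_\tau^{-1}F_\tau(\delta\rho)\bigl(\rho^lM_l(\delta\rho)+I\bigr)^{-1}
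\]
converge locally uniformly off a finite set. By the maximum principle, their limit $X$ is analytic for $\im\rho>0$. It satisfies
\begin{equation}\label{divide}
p(\rho)=X(\rho)\bigl(\rho^lM_l(0)+I\bigr).
\end{equation}

For an eigenvalue $\lambda$ of $M_l(0)$, count the roots of $\rho^l\lambda+1$ with $\im\rho>0$. If $l$ is even, there are $l/2$: the roots come in opposite pairs, and none is real because $\re\lambda\ge0$. If $l$ is odd, there are $(l+1)/2$ when $-j\lambda>0$, and $(l-1)/2$ when $-j\lambda<0$.

Take a basis in which $M_l(0)$ is upper triangular, and let $\xi$ be its first vector with $p\xi\not\equiv0$. The preceding vectors span an invariant subspace, on which $X$ vanishes. So \eqref{divide} gives $p\xi=(\rho^l\lambda+1)X\xi$ for an eigenvalue $\lambda$. It follows that $d\ge\deg p\ge\fl l$.

If $l$ is odd and $d=\fl l$, then $\deg p=d$, so the leading coefficient of $p$ is a non-zero multiple of $F_d$. For an eigenvector $\xi\in Z_l$ of $M_l(0)$, the polynomial $p\xi$ has $d+1$ roots. Hence $F_d\xi=0$.

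We have shown that $\hat W=WE\Lambda^{-1}$ is analytic. Both $\det W$ and $\det\Lambda$ vanish to order $\frac12\sum l\dim U_l$, so $\hat W(0)$ is invertible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dt}(a)}\label{sec:strat}

\subsubsection{A Filter Satisfying Two Constraints}

\begin{lem}\label{lem:filter}
There are a real matrix polynomial $\D$ in $1/z$ and $c>0$ such that, for all $z\in\TT$ and $v\in\CC^k$,
\begin{equation}\label{two}
\|\D(z)\|\le1,\qquad u'\Pi(z)u\ge c|W(z)u|^2\quad\text{for }u=(v,\D(z)v).
\end{equation}
\end{lem}

\begin{proof}
Let $z_1,\dots,z_N$ be the zeros of $\det\Pi_{11}$ on $\TT$. If there are none, take $\D=0$. Otherwise we construct a candidate near each $z_i$, and then multiply by a scalar peak function. The phase lag of that function makes the blocks of odd index positive.

\smallskip\noindent{\sl Local estimates.}
Apply Section~\ref{sec:local} at $z_i$. The space $E(\om)Z$ has dimension $k$, and $u'Ju\ge0$ on it. It is therefore the graph of an analytic function $\D_i(\om)$, which is contractive for real $\om$. For $u=(v,\D_iv)=E\xi$, where $\xi=\sum\xi_l$ and $\xi_l\in Z_l$, put $e_l=\ce l$ and
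\[
\alpha=\sum_l\om^{2e_l}|\xi_l|^2,\qquad
\beta=\sum_{l\text{ odd}}|\om|^l\,\xi_l'\bigl(-jM_l(0)\bigr)\xi_l\ge0 .
\]
We claim that, for small real $\om$,
\begin{align}
u'\Pi u&\ge c\alpha-C|\om|\beta,\label{e1}\\
|u'Mu-j\,\sgn(\om)\beta|&\le C\alpha,\label{e2}\\
|Wu|^2+\om^2|WJu|^2&\le C\alpha.\label{e3}
\end{align}
In $u'\Pi u=\sum\om^l\xi_l'JM_l\xi_l$, an even term is at least $c\om^l|\xi_l|^2$. An odd term is $O(\om^{l+1})|\xi_l|^2$, because $\xi_l'JM_l(0)\xi_l=0$. This proves \eqref{e1}.

Let $\cG=E'E$, so that $E'ME=\cG\bigoplus\om^lM_l$. The matrix $E'(M+M')E$ is positive semidefinite, and its $l$th diagonal block is $O(\om^{2e_l})$. Its off-diagonal blocks therefore satisfy
\[
\om^l\cG_{pl}M_l+\om^pM_p'\cG_{pl}=O(\om^{e_p+e_l}).
\]
The term with the smaller power of $\om$ dominates, so
\begin{equation}\label{gram}
\cG_{pl}=O(\om^{e_p+e_l-\min(p,l)})\qquad(p\ne l).
\end{equation}
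Thus the $(p,l)$ block of $E'ME$ is $O(\om^{e_p+e_l})$ for $p\ne l$, while the $(l,l)$ block is $\om^lM_l(0)+O(\om^{l+1})$. This proves \eqref{e2}.

The bound on $Wu$ in \eqref{e3} is immediate from Lemma~\ref{lem:zeros}. Next, $WJu=WEJ\cG\xi$, and $WEJ=O(\om^{\fl p})$ on $U_p$. By \eqref{gram}, a term with $p\ne l$ contributes $O(\om^{e_l})|\xi_l|$. The term with $p=l$ contributes $O(\om^{\fl l})|\xi_l|$. This proves \eqref{e3}.

Fix an integer $L\ge3$ which exceeds $r+1$ at every $z_i$. By Hermite interpolation, there is a polynomial $\D_0$ in $1/z$ with $\D_0-\D_i=O(\om^L)$ at each $z_i$. Since $\alpha\ge c|\om|^{r+1}|v|^2$, the estimates \eqref{e1}--\eqref{e3} remain valid for $u=(v,w)=(v,\D_0v)$, with $\alpha,\beta$ determined by $v$ as before. Also, $\|\D_0\|\le1+C|\om|^3$. We now fix the constants $c,C$ in these estimates.

\smallskip\noindent{\sl The peak function.}
For $\eta,\delta\in(0,1/2)$ define
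\[
\psi=\left(\frac{1+f}{1+f/\delta}\right)^{\eta},\qquad
\frac1{f(z)}=\sum_{i=1}^N\frac{z+z_i}{z-z_i}.
\]
For $1\le|z|\le\infty$, the fraction in parentheses lies in the disc with diameter $[\delta,1]$. So $\psi$ is analytic on a neighborhood of this set, and $\psi(z_i)=1$. Near $z_i$ on $\TT$ we have $f=j\chi$, where $\chi=\om/2+O(\om^2)$ is real, and
\[
|\psi|^2=\left(\frac{1+\chi^2}{1+\chi^2/\delta^2}\right)^{\eta},\qquad
\arg\psi=-\eta\arctan\frac{(1-\delta)\chi}{\delta+\chi^2}.
\]
Write $\psi=\psi_1+j\psi_2$. If $\om_0$ is small and $\delta\le\om_0^2$, then on the arcs $|\om|\le\om_0$ the argument of $\arctan$ has modulus at least $|\om|/(16\om_0^2)\ge|\om|/\om_0$. Hence
\[
\frac{\eta\pi|\om|}{4\om_0}\le-\sgn(\om)\frac{\psi_2}{\psi_1}\le\tan\frac{\eta\pi}2 .
\]
Choose first $\eta$ and then $\om_0$ so small that, on the arcs and for all $\delta\le\om_0^2$,
\begin{equation}\label{choice}
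C|\om|\psi_1\le|\psi_2|\le\frac{c}{4C}\psi_1,\qquad
\|\psi\D_0\|\le1-c_1\om^2
\end{equation}
with some $c_1>0$.

For $u_\psi=(v,\psi w)$, direct expansion gives
\[
u_\psi'\Pi u_\psi=\psi_1u'\Pi u+(1-\psi_1)v'\Pi_{11}v
+(|\psi|^2-\psi_1)w'\Pi_{22}w-\psi_2\,\im u'Mu .
\]
Since $0<\psi_1\le1$, we obtain from \eqref{pn}, \eqref{e1}, \eqref{e2} and \eqref{choice} that
\begin{align*}
u_\psi'\Pi u_\psi&\ge\psi_1u'\Pi u-\psi_2\,\im u'Mu-\psi_2^2\,\re u'Mu\\
&\ge(c\psi_1-2C|\psi_2|)\alpha+(|\psi_2|-C|\om|\psi_1)\beta
\ \ge\ \tfrac12c\psi_1\alpha .
\end{align*}

Off the arcs, $\Pi_{11}$ is uniformly positive definite, and $\psi\to0$ uniformly as $\delta\to0$. Fix $\delta$ so small that $\|\psi\D_0\|\le1/2$ and $u_\psi'\Pi u_\psi\ge c_2|v|^2$ there, with $c_2>0$. On the arcs, $\psi_1$ is now bounded away from zero, and $\psi-1=O(\om)$. Since $u_\psi=u+\frac12(\psi-1)(u-Ju)$, estimate \eqref{e3} gives $|Wu_\psi|^2=O(\alpha)$. Thus $\psi\D_0$ satisfies \eqref{two}.

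\smallskip\noindent{\sl A real polynomial.}
Write $\psi\D_0$ as a polynomial in $1/z$ plus $\Xi(z)\prod_i(1-z_i/z)^L$, where $\Xi$ is analytic near $1\le|z|\le\infty$. Replace $\Xi$ by a long Taylor polynomial in $1/z$. The error is an arbitrarily small multiple of $\prod|z-z_i|^L$, so the margins above preserve \eqref{two}.

Finally, $u'\Pi u-c|Wu|^2$ is concave in $w$. The solutions of \eqref{two} therefore form a convex set, and this set is closed under conjugation of coefficients. Averaging the polynomial with its conjugate makes it real.
\end{proof}

\subsubsection{Attaining the Value}

Take $\D$ from Lemma~\ref{lem:filter}, and partition
\[
Y=\mat{Y_1\\ Y_2}=W\mat{I\\ \D}
\]
according to $J$. By \eqref{two} and Parseval's identity, $\D$ satisfies the hypotheses of \eqref{hard}. Apply \eqref{hard} to the real and imaginary parts of $v(t)=z^tv_0$, $t<T$, where $|z|>1$. Since $y(t)=z^tY(z)v_0+O(1)$, letting $T\to\infty$ gives $Y(z)'JY(z)\ge0$.

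As $Y(z)$ is injective, $Y_1(z)$ is invertible, and $S=Y_2Y_1^{-1}$ is contractive for $|z|>1$. So the rational function $S$ is stable, and \eqref{two} shows that $\theta=\max_\TT\|S\|<1$.

Since $[-S,\ I]Y=0$, we have
\[
[-S,\ I]\,W=O\,[-\D,\ I],\qquad\text{where}\quad O=[-S,\ I]\,W\mat{0\\ I}.
\]
The left side has full row rank for $1<|z|\le\infty$, so the stable function $\det O$ has no zeros there. It is therefore outer, and $O$ has dense range in $\ell^2_q$.

Let $x(0)=a$ and $w=\D v+w_0$. The signal in \eqref{squares} is $y=(y_1,y_2)=Wu+y_a$, where $y_a(t)=-DKA^ta$. Hence
\[
y_2-Sy_1=Ow_0+[-S,\ I]y_a ,
\]
which does not depend on $v$. Given $\e>0$, choose $w_0\in\ell^2_q$ so that this signal has norm at most $\e$. Then, for all $v$,
\[
g_a(v,\D v+w_0)-V(a)=\|y_1\|^2-\|y_2\|^2
\ge\|y_1\|^2-(\theta\|y_1\|+\e)^2\ge-\frac{\e^2}{1-\theta^2}.
\]
Together with \eqref{upper}, this proves the first equality in \eqref{minimax}. Mirroring changes $V^\tau$ to $-V^\tau$, and so gives the second equality with the same $V$. Rescaling gives all $\g$. \qed

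\subsection{Proof of Theorem~\ref{thm:dt}(b)}\label{sec:rank}

Monotonicity follows from $\cS(\tilde\g)\subset\cS(\g)$. Let $P,K,D,W$ correspond to $\g$, and let $\tilde P,\tilde K,\tilde D,\tilde W$ correspond to $\tilde\g$, all written in the original variables. Put $\Omega=P-\tilde P$ and
\begin{equation}\label{theta}
\Theta=\tilde WW^{-1}=\tilde D\bigl[I+(K-\tilde K)(zI-A_K)^{-1}B\bigr]D^{-1}.
\end{equation}
We compute the McMillan degree of $\Theta$ in two ways.

\subsubsection{The Degree Equals the Rank}

Subtracting the two identities \eqref{squares} and polarizing gives
\begin{equation}\label{stein}
A_{\tilde K}'\Omega A_K=\Omega,\qquad
B'\Omega A_K=\tilde D'J\tilde D(\tilde K-K).
\end{equation}
The first identity implies $\ker(\Omega A_K)\subset\ker\Omega$, and a comparison of ranks gives equality. Thus $\ker\Omega$ is $A_K$-invariant and is annihilated by $K-\tilde K$. Conversely, if $(K-\tilde K)A_K^tx=0$ for all $t\ge0$, then \eqref{stein} gives $\Omega x=(A')^t\Omega A_K^tx$. This tends to zero, since $A_K^t$ grows at most polynomially. So $\ker\Omega$ is the unobservable subspace of \eqref{theta}.

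The identity $\Omega=(A_{\tilde K}')^t\Omega A_K^t$ shows that $\ker\Omega$ contains the spectral subspace of $A_K$ for $|z|<1$. Hence the map $\bar A$ induced by $A_K$ on $\RR^n/\ker\Omega$ has its spectrum in $\TT$. Such modes are controllable, because $A$ is Schur. The quotient realization is therefore minimal. Thus $\deg\Theta=\mathrm{rank}\,\Omega$, and all poles of $\Theta$ lie on $\TT$.

\subsubsection{The Degree Equals the Crossing Number}

Fix $z_0\in\TT$. Apply Section~\ref{sec:local} to the problem rescaled for $\g$. Return to the original variables by replacing $E,\Lambda,Z_l$ with $\Gamma^{-1}E\Gamma$, $\Gamma^{-1}\Lambda\Gamma$, $\Gamma^{-1}Z_l$. Since $\Gamma$ preserves each $U_l$, we still have
\[
E(0)=I,\qquad E'\Pi E=\bigoplus\om^lH_l,\qquad WE=\hat W\Lambda,
\]
with $H_l(0)$ and $\hat W(0)$ invertible. For odd $l$, the vectors of $Z_l$ now satisfy $|w|=\g|v|$. Do the same for $\tilde\g$, and put $X=\tilde E^{-1}E$.

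For $\xi\in U_l$ we have $\Pi E\xi=O(\om^l)$. So for $p<l$ the $\tilde U_p$ component of $X\xi$ is $O(\om^{l-p})$. Setting $\om=0$, and then exchanging the two problems, gives $U_l\perp\tilde U_p$ for all $p\ne l$. Hence $U_l=\tilde U_l$.

Up to invertible analytic factors, $\Theta$ equals $\tilde\Lambda X\Lambda^{-1}$. The $(p,l)$ block of this matrix vanishes to order at least
\[
\fl p-\ce l\ge0\quad(p>l),\qquad
\fl p-\ce l+l-p\ge0\quad(p<l).
\]
The diagonal blocks of even index are analytic as well. For odd $l$, the singular part of the diagonal block is $\om^{-1}(I-\tilde\pi_l)\pi_l$, where $\pi_l,\tilde\pi_l$ are projections of $U_l$ onto $Z_l,\tilde Z_l$.

A vector in $Z_l\cap\tilde Z_l$ satisfies $\g|v|=|w|=\tilde\g|v|$, and so is zero. The residue of the block therefore has rank $\dim Z_l$. Thus all poles of $\Theta$ are simple, and \eqref{nu} gives $\deg\Theta=\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:ct}}

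As in the KYP proofs of \cite{Meg}, we use a bilinear transform. Let $s=(z-1)/(z+1)$. Sending a Laplace transform $\hat u(s)$ to the $z$-transform $\sqrt2\,z(z+1)^{-1}\hat u(s)$ defines a unitary map of $L^2[0,\infty)$ onto $\ell^2$. It carries $g_a$ to the discrete time functional with the same $a$ and with
\begin{gather*}
A_d=(I+A)(I-A)^{-1},\qquad B_d=\sqrt2(I-A)^{-1}B,\\
\s_d(x,u)=\s\bigl((I-A)^{-1}(\sqrt2x+Bu),u\bigr).
\end{gather*}
Here $A_d$ is Schur and $\Pi_d(z)=\Pi(s)$, so \eqref{pn} and $\nu$ are preserved.

The bound \eqref{upper} transfers because it does not use causality. The strategies of Section~\ref{sec:strat} transfer because a polynomial in $1/z=(1-s)/(1+s)$ is a stable causal filter with the same gain. \qed

\subsection{Proof of Theorem~\ref{thm:iqc}}

\subsubsection{(b)$\Rightarrow$(a)}

By \eqref{hard} and the two symmetries, $V_\g$ completes all of $\cD_+(\g)$ and $\cD_-(1/\g)$. If $\g_1\g_2\le1$, then $\cD_-(\g_2)\subset\cD_-(1/\g_1)$. If $\nu=0$, then $V_{\g_1}=V_{1/\g_2}$. In both cases $V_{\g_1}$ satisfies (a).

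\subsubsection{A Lower Bound on Terminal Costs}

\begin{lem}\label{lem:force}
Let $\nu>0$ and $0<\g<\g_1$, and let $\Phi$ complete every system in $\cD_+(\g_1)$. Define $y$ by \eqref{squares} for $V=V_\g$. Suppose that a real trajectory $(x(t),u(t))_{t\le0}$ has its states in the reachable subspace, grows at most polynomially, has bounded $y$, and satisfies
\[
\sum_{t\le s<0}y(s)'Jy(s)\le0\qquad\forall\,t<0 .
\]
Then $\Phi(a)\ge V(a)$ for $a=x(0)$.
\end{lem}

\begin{proof}
Call a finite input a {\sl loop} if it takes the zero state back to the zero state, and call $\sum\s=\sum y'Jy$ its {\sl cost}. Filtering a finitely supported input by $\det(I-A/z)$ produces a loop. So loops with $v=0$ are dense in $\{0\}\times\ell^2_q$, and loops with $w=0$ are dense in $\ell^2_k\times\{0\}$. Fix $\e>0$.

\smallskip\noindent{\sl A history ending at $a$.}
Choose a loop of cost $-1$, and let $L$ be its length. On the block $-iL\le t<-(i-1)L$, add $\pm\eta_i$ times this loop to the given trajectory. Choose the sign so that the sum of $y'Jy$ over the block decreases by at least $\eta_i^2$. Since $y$ is bounded, any partial sum within the block changes by at most $C(\eta_i+\eta_i^2)$. Define $\eta_i>0$ recursively by
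\[
C(\eta_i+\eta_i^2)=s_{i-1},\qquad s_i=\e+\eta_1^2+\dots+\eta_i^2 .
\]
Every tail sum $\sum_{t\le s<0}y'Jy$ is then at most $\e$, and the one starting at $t=-NL$ is at most $\e-s_N$.

The $\eta_i$ increase, so $s_i\to\infty$. Eventually $\eta_i\ge1$ and $\eta_i^2\ge s_{i-1}/(2C)$, so $s_N$ grows exponentially. The state $x(-NL)$ has not changed. It can be reached from zero in $n$ steps with $\sum|y|^2$ bounded by a polynomial in $N$. For large $N$ we thus obtain a finite history from $0$ to $a$, in which all tail sums are at most $\e$ and the total sum is $-\rho<0$.

\smallskip\noindent{\sl A prefix.}
Since $\nu>0$, at some $z_0$ there is a non-zero $U_l$ with $l$ odd. It lies in $\ker\Pi(z_0)$ and contains a vector $(v,0)\ne0$. So $\Pi_{11}(z_0)$ is singular, and the positive ratio $g_0(v,0)/\|v\|^2$ has infimum zero. There are therefore loops with $w=0$, cost $\rho+2\e$, and arbitrarily large norm.

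Place such a loop, on $[0,T_0)$, before the history above. Denote the result by $(v_*,w_*)$, defined on $[0,T)$. Along it, $b(t)=\sum_{s<t}\s+V(x(t))$ satisfies
\[
b(T)=2\e,\qquad b(t)\ge\e\quad(T_0\le t\le T).
\]

\smallskip\noindent{\sl The system.}
Put $\D v=0$ unless $v=v_*$ on $[0,T_0)$. In the remaining case, let $t_1$ be the first time in $[T_0,T)$ at which $v\ne v_*$, or $t_1=T$ if there is none. Output $w_*$ before $t_1$. From $t_1$ on, use a strategy in $\cS(\g)$ which guarantees the payoff $V(x(t_1))-\e$. Theorem~\ref{thm:dt}(a) provides one.

This map is causal, since $w_*=0$ on $[0,T_0)$. In the first case $g_0(v,\D v)\ge0$ because $\Pi_{11}\ge0$. In the second, $g_0(v,\D v)\ge b(t_1)-\e\ge0$.

Only finitely many strategies are used, and they do not depend on the prefix. Hence $\|\D v\|\le\g\|v\|+C$, with $C$ independent of the prefix. Choosing a prefix of norm at least $C/(\g_1-\g)$ gives $\D\in\cD_+(\g_1)$. Completion at time $T$ along $v_*$ now reads $2\e-V(a)+\Phi(a)\ge0$. Let $\e\to0$.
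\end{proof}

\subsubsection{(a)$\Rightarrow$(b)}

Suppose that (a) holds, $\nu>0$, and $\g_1\g_2>1$. Choose $1/\g_2<\tilde\g<\g<\g_1$, and use the notation of Section~\ref{sec:rank}.

The map $\bar A$ is the state matrix of a minimal realization of $\Theta$, whose poles are simple and lie on $\TT$. So the powers $\bar A^t$, $t\in\mathbb Z$, are bounded. The closure of a non-zero orbit is then compact and invariant, and does not contain zero. On this closure, choose a point minimizing the positive definite form induced by $\Omega$.

Lift the point to a vector $a$ in the real spectral subspace of $A_K$ for $\TT$. This subspace consists of reachable states, and $A_K$ is invertible on it. The trajectory $x(t)=A_K^ta$, $u(t)=Kx(t)$, $t\le0$, grows at most polynomially and has $y=0$. Lemma~\ref{lem:force} gives $\Phi(a)\ge V_\g(a)$.

Along the same trajectory, $\tilde y=\tilde D(K-\tilde K)x$ depends only on $x$ modulo $\ker\Omega$, and so is bounded. By the choice of $a$,
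\[
\sum_{t\le s<0}\tilde y(s)'J\tilde y(s)=x(t)'\Omega x(t)-a'\Omega a\ge0 .
\]
The mirror image of Lemma~\ref{lem:force} gives $\Phi(a)\le V_{\tilde\g}(a)$. This contradicts $V_\g(a)-V_{\tilde\g}(a)=a'\Omega a>0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

If $\nu=0$, then $V_\g$ does not depend on $\g$. By \eqref{squares} and Theorem~\ref{thm:iqc}, the factorization $\Pi=W'JW$ is doubly hard.

Conversely, a minimal realization of a doubly hard factor $\Psi$ defines data $A,B,Q$ with $A$ Schur and with Popov function $\Pi$. For these data, $\Phi=0$ satisfies Theorem~\ref{thm:iqc}(a) with $\g_1=\g_2=2$. Hence $\nu=0$. \qed

\subsection{Derivation of \eqref{golden}}\label{sec:comp}

Here $A=0$ and $B=I$. With $d=u-x$, the left side of \eqref{squares} is
\[
d'(P+Q_0)d+2d'(P-Q_1)x,\qquad
Q_0=\mat{1&-1\\-1&-1},\quad Q_1=\mat{0&0\\1&0}.
\]
Its stationary value in $d$ is zero, so $(P-Q_1)'(P+Q_0)^{-1}(P-Q_1)=0$.

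At $z_0=1$ the space $Z_1$ is spanned by $(1,-\g)$. By Lemma~\ref{lem:zeros}, this vector lies in $\ker W(1)=\ker(P-Q_1)$. The two conditions reduce to
\[
P_{11}=\g P_{12},\qquad P_{12}-1=\g P_{22},\qquad
P_{22}^2+P_{12}P_{22}-P_{12}^2=0 .
\]
By \eqref{sandwich}, $P_{11}\ge0\ge P_{22}$. Hence $P_{22}=-\varphi P_{12}$, which gives \eqref{golden}.

\end{document}
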